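# Uniform Pricing of Multi-Interval Dispatch under Forecast Errors: Matching Bounds on Lost-Opportunity Uplifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lost-opportunity cost (LOC) left by uniform prices is studied for a single-bus market with convex bids and ramping limits. Guo, Chen, and Tong showed that LOC is positive whenever the rolling-window dispatch exhibits a certain pattern. This paper determines the worst-case order of LOC over all real-time dispatch and pricing policies. For time-invariant, strongly convex bids, a condition on two generators yields a demand process under which every real-time uniform price leaves an expected LOC of order at least $n^{-2}$ per interval, even if the dispatch is chosen in hindsight. Here $n$ is an effective window set by the look-ahead and the forecast accuracy. For markets with a balancing resource free of ramping limits, a uniform price called the blended locational marginal price is proposed and shown to be order-optimal in four classes of bids. With window $W$ and $k$-step mean-square forecast error at most $k\sigma^2$, the minimax LOC per interval over long horizons is $\Theta(W^{-2}+\sigma^{4/3})$ for smooth, strongly convex bids and $\Theta(W^{-1}+\sigma^{2/3})$ for general convex bids. The same orders govern how closely a real-time price can approach the best hindsight price for a given dispatch.

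## I. Introduction

We consider how well a single real-time price can support the dispatch of ramp-limited generators when demand is known only through forecasts. A generator that could earn more at the posted prices by scheduling itself has a *lost-opportunity cost* (LOC). Operators that reimburse this cost do so through generator-specific uplifts outside the market.

Guo, Chen, and Tong [1, Sec. III-C] proved that uniform pricing cannot always avoid such uplifts. Their theorem concerns the rolling-window economic dispatch (R-ED). Suppose that in some interval two generators are strictly within their capacity and ramping limits and have different marginal bids. Then every uniform price leaves positive LOC. They also gave a nonuniform price, the temporal locational marginal price (TLMP), whose LOC is zero.

The theorem leaves three questions. Its hypothesis describes a realized dispatch, so which fleets are affected? It treats one dispatch rule, so would another rule escape? It gives only the sign of LOC, so how small can LOC be made with forecasts of a given quality? This paper answers these questions in the worst case, up to constant factors.

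### A. Related work

The results of [1] were extended to networks in [2] and to storage and stochastic dispatch in [3]. Uniform prices designed to reduce LOC include the price-preserving and constraint-preserving rules of [4] and the stochastic rule of Cho and Papavasiliou [5]. A multi-settlement design appears in [6], and LOC under different dispatch rules is compared in [7]. Recent uniform prices remove make-whole payments for generators [8], [9] and reduce them for storage [10]. Make-whole payments cover losses rather than forgone profits, so these prices need not remove LOC. To our knowledge, none of these works gives matching bounds on LOC in terms of the window and the forecast error.

The closest quantitative work is in online optimization, which studies dispatch cost without prices. Averaging overlapping plans originates in [11]. Badiei, Li, and Wierman [12] gave tight bounds on its excess cost under ramping limits and exact predictions, and [13] treats noisy predictions with switching costs. With quadratic switching costs in place of hard limits, the excess cost decays exponentially in the window [14]. Lin et al. [15, Thm. I.2] showed that a trajectory alternating between two-sided limits defeats exponential decay of sensitivity.

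We borrow averaging from [11], [12] and the alternating trajectory from [15]. We do not claim bounds on dispatch cost alone under exact forecasts as a contribution. Our subjects are the price and the effect of forecast errors.

### B. Summary of results, contexts, and limitations

LOC is the sum of a *dispatch loss*, which no uniform price can remove, and a *pricing loss*, which no dispatch can remove. The theorem of [1] detects the first. We bound both.

First, Theorem 1 gives an impossibility result whose hypothesis concerns the fleet. Suppose bids are time-invariant and strongly convex, and that one generator with a smooth bid can follow some price swing while another cannot. Then, for a suitable demand process, both losses grow linearly with the horizon under every real-time policy. For smooth fleets with a balancing resource and symmetric ramping limits, the condition is also necessary (Corollary 1).

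Second, for markets with a balancing resource, we construct the *blended locational marginal price* (BLMP). Theorem 2 bounds its LOC on every demand path, without uniqueness or nondegeneracy assumptions on the multipliers. BLMP can be used with any dispatch, including R-ED.

Third, Theorem 3 shows that the resulting rates are optimal for both losses, for every nondecreasing profile of forecast errors, in each of four bid classes.

The lower bounds use oscillating demands and do not describe typical days. Their forecast errors are bounded and unbiased rather than Gaussian. Constants depend on the fleet and are not optimized. Networks, unit commitment, and strategic bidding are not modeled.

### C. Notations and nomenclature

Norms are Euclidean, and $\|x\|_A$ is the norm of $x$ restricted to a set $A$ of intervals. We write $\dot g_t=g_t-g_{t-1}$ and $x_+=\max\{x,0\}$. Positive constants $c,C$ may change between occurrences. They never depend on the horizon, the window, or the forecast errors.

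## II. Multi-Interval Dispatch and Pricing Models

### A. Market model

An inelastic demand $d_t\in[\underline d,\bar d]$ is served in intervals $t=1,\dots,T$. Generator $l\in\{1,\dots,N\}$ has convex Lipschitz bids $f_{lt}$ and an initial output $g_{l0}\in[0,\bar g_l]$. Its feasible set $X_l$ is given by

$$0\le g_{lt}\le\bar g_l,\qquad -\underline r_l\le \dot g_{lt}\le\bar r_l ,$$

with positive ramping limits. Fix a positive integer $\tau$ with $\tau\min\{\underline r_l,\bar r_l\}\ge\bar g_l$ for all $l$.

The market may also have a *balancing resource*, indexed by $0$, with $X_0=\mathbb R^T$ and a convex bid $f_{0t}=h$. It represents fast units together with shortage and curtailment penalties. Its output is also written $z_t$. Sums over resources include it when it is present.

A dispatch $G=(g_l)$ is feasible if $g_l\in X_l$ and $\sum_l g_{lt}=d_t$. Its cost is $F(G)=\sum_{l,t}f_{lt}(g_{lt})$. Let $G^*$ be an optimal dispatch for the realized demand, with cost $F^*$.

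### B. Forecasts and real-time policies

In interval $t$ the operator learns $d_t$ and receives forecasts $\hat d_{t+k|t}\in[\underline d,\bar d]$ for $1\le k<W$. An *error profile* is a sequence $0=\epsilon_0\le\epsilon_1\le\cdots$ with $\epsilon_k=\infty$ for $k\ge W$. A joint law of demands and forecasts is an *admissible process* if

$$\mathbb E(\hat d_{t+k|t}-d_{t+k})^2\le\epsilon_k^2\qquad\text{for all } t \text{ and } k<W.$$

A *real-time* dispatch or pricing policy makes its decision for interval $t$ from the observations received up to $t$. It may randomize, and it may know all bids and the law of the process.

**Definition 1 (Effective window).** For $\theta>0$, let

$$n_\theta=\min\{k\ge1:\ \epsilon_k\ge k^{-\theta}\}.$$

Thus $n_\theta\le W$, with equality for exact forecasts. Changing the unit of power changes $n_\theta$ by at most a constant factor.

### C. Bid classes

The upper bounds assume a balancing resource. Let $P$ bound both the Lipschitz constants of the generator bids and the subgradients of $h$ on $Z=[\underline d-\sum_{l\ge1}\bar g_l,\ \bar d]$. Such a market is of *class* $(a,b)\in\{1,2\}^2$ under the following conventions:

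- $a=2$ requires every generator bid to be $\alpha$-strongly convex;
- $b=2$ requires $h'$ to be $L$-Lipschitz on $\mathbb R$;
- an index equal to $1$ imposes no further requirement.

Step offers belong to class $(1,1)$.

## III. Dispatch-Following Incentives and Uplifts

### A. Dispatch loss and pricing loss

At a uniform price $\pi\in\mathbb R^T$, resource $l$ earns $\Pi_l(\pi,g)=\sum_t(\pi_tg_t-f_{lt}(g_t))$. Let $Q_l(\pi)$ be the supremum of this profit over $X_l$. A maximizer is called a *best response*. As in [1],

$$\mathrm{LOC}(G,\pi)=\sum_l\big(Q_l(\pi)-\Pi_l(\pi,g_l)\big).$$

The following is the familiar identification of uplift with a duality gap [16].

**Proposition 1 (Decomposition of LOC).** Let $D(\pi)=\langle\pi,d\rangle-\sum_lQ_l(\pi)$. For every feasible $G$,

$$\mathrm{LOC}(G,\pi)=\underbrace{F(G)-F^*}_{\Lambda_{\rm D}(G)}+\underbrace{F^*-D(\pi)}_{\Lambda_{\rm P}(\pi)}. \tag{1}$$

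Both terms are nonnegative, and $\Lambda_{\rm P}$ vanishes at the one-shot locational marginal price (LMP) $\pi^*$ of the realized demand.

The identity follows from power balance. The remaining claims follow from strong duality under polyhedral constraints.

The *dispatch loss* $\Lambda_{\rm D}(G)$ is therefore the LOC of $G$ under the best uniform price chosen in hindsight. The *pricing loss* $\Lambda_{\rm P}(\pi)$ is the additional LOC from posting $\pi$ instead, and it is the same for every dispatch. Under the hypothesis of the theorem in [1], a small transfer between the two generators lowers the cost, so that $\Lambda_{\rm D}>0$.

### B. Unavoidable uplifts

For a time-invariant, strongly convex bid, let $s_l(p)$ maximize $pg-f_l(g)$ within the capacity limits. Put $S(p)=\sum_ls_l(p)$. Define $\rho_l=\bar r_l$ if $\bar r_l=\underline r_l$, and $\rho_l=\bar r_l+\underline r_l$ otherwise.

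**Theorem 1 (Uplifts under all real-time policies).** Let all bids be time-invariant and $\alpha$-strongly convex. Suppose there are prices $p<q$ and resources $i,j$ with Lipschitz marginal bids such that

1. $j$ is the balancing resource, or it is marginal at both prices and can follow the swing between them:
$$0<s_j(p),\qquad s_j(q)<\bar g_j,\qquad s_j(q)-s_j(p)<\min\{\underline r_j,\bar r_j\};$$
2. generator $i$ cannot follow the swing: $s_i(q)-s_i(p)>\rho_i$;
3. $[S(p),S(q)]\subseteq[\underline d,\bar d]$, and $s_l(p)\le g_{l0}\le s_l(q)$ for every generator.

Then there are $c,C>0$ with the following property. For every error profile and every $T\ge Cn_1$, there is an admissible process under which all real-time pricing policies $\pi$ and all feasible real-time dispatch policies $G$ satisfy

$$\mathbb E\Lambda_{\rm P}(\pi)\ge\frac{cT}{n_1^2},\qquad \mathbb E\Lambda_{\rm D}(G)\ge\frac{cT}{n_1^2}.$$

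The theorem does not require a balancing resource. By (1), the first inequality bounds LOC even if the dispatch is chosen in hindsight. The second bounds it even if the price is chosen in hindsight.

The conditions are easy to check. For quadratic bids and symmetric limits, with both generators marginal on $[p,q]$, conditions 1 and 2 read $f_i''\bar r_i<q-p<f_j''\bar r_j$.

The mechanism is as follows. A generator that alternates between its ramping limits shifts as a rigid block, so a late change in demand alters its earlier output. The other resources must offset this change, which moves the earlier equilibrium price.

## IV. Blended Locational Marginal Price

### A. Construction

Fix an integer $m\ge1$ with $3m\le W$. All index sets below are truncated at $T$.

In interval $km+1$, for $k=0,1,\dots$, the operator computes *plan* $k$. This is the economic dispatch over

$$H_k=\{km+1,\dots,(k+3)m\}$$

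for the current demand and forecasts. It starts from the outputs of plan $k-1$ in interval $km$, and plan $0$ starts from the initial outputs. Let $(G^k,\pi^k)$ be any optimal dispatch and LMP of plan $k$. By convention, plan $-1$ equals plan $0$.

**Definition 2 (BLMP and blended dispatch).** For $t\in I_k=\{km+1,\dots,(k+1)m\}$, let $w_t=(t-km)/m$ and

$$\pi^{\rm B}_t=(1-w_t)\pi^{k-1}_t+w_t\pi^k_t,\qquad \tilde g_{lt}=(1-w_t)g^{k-1}_{lt}+w_tg^k_{lt}.$$

The blended dispatch $g^{\rm B}_{lt}$ of generator $l$ is the point nearest to $\tilde g_{lt}$ in $[g^{\rm B}_{l,t-1}-\underline r_l,\ g^{\rm B}_{l,t-1}+\bar r_l]$. The balancing resource serves the remaining demand.

Both $\pi^{\rm B}$ and $G^{\rm B}$ are real-time policies. The plans do not depend on the implemented dispatch, so BLMP can also be posted alongside R-ED.

### B. Dispatch-following incentives of BLMP

**Theorem 2 (LOC under BLMP).** In a market of class $(a,b)$, the dispatch $G^{\rm B}$ is feasible. For all demands and forecasts in $[\underline d,\bar d]$,

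$$\mathrm{LOC}(G^{\rm B},\pi^{\rm B})\le C\Big(\frac{T}{m^{a}}+\sum_k\sum_{t\in H_k}|\hat d_{t|km+1}-d_t|^b\Big). \tag{2}$$

The constant depends only on the capacities, the ramping limits, $N$, $P$, and, where they apply, $\alpha$ and $L$. For every feasible dispatch $G$, the same bound holds for

$$\mathrm{LOC}(G,\pi^{\rm B})-\min_\pi\mathrm{LOC}(G,\pi).$$

If $n=n_{a/b}\ge3$ and $m=\lfloor n/3\rfloor$, the expectation of the bound is $O(Tn^{-a})$ under every admissible process.

For $n\le2$ the same order is immediate. Holding all generators fixed and posting a subgradient of $h$ at the balancing output leaves LOC at most $2PT\sum_{l\ge1}\bar g_l$.

Consecutive plans may disagree substantially about the shadow prices of ramping. An abrupt switch can then create a fixed amount of LOC at each replanning. Blending spreads the disagreement over $m$ intervals, and with strongly convex bids its cost in each interval is of second order.

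### C. Optimality of BLMP

Theorems 1 and 2 together classify all smooth fleets with symmetric limits.

**Corollary 1 (A dichotomy).** Suppose the market has a balancing resource, and all bids are time-invariant and strongly convex with Lipschitz derivatives. Let the ramping limits be symmetric, let $[\underline d,\bar d]=[S(p),S(q)]$ with $p<q$, and let $s_l(p)\le g_{l0}\le s_l(q)$ for every generator.

1. If $s_l(q)-s_l(p)\le\bar r_l$ for every generator, single-interval dispatch and LMP give zero LOC on every demand path.
2. Otherwise, for $T\ge Cn_1$, the least worst-case expectations of LOC, $\Lambda_{\rm P}$, and $\Lambda_{\rm D}$ over real-time policies are all $\Theta(T/n_1^2)$.

In case 1, take $\pi_t$ with $S(\pi_t)=d_t$. The outputs $s_l(\pi_t)$ obey the ramping limits and are best responses. Case 2 follows from Theorem 1 with $j=0$ and from Theorem 2.

**Theorem 3 (Order-optimality in every class).** For each $(a,b)\in\{1,2\}^2$ one can fix the constants of the class, and $c,C>0$, so that the following holds. For every error profile, with $n=n_{a/b}$, and every $T\ge Cn$, there are a market of that class and an admissible process under which all real-time policies satisfy

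$$\mathbb E\Lambda_{\rm P}\ge cTn^{-a},\qquad\mathbb E\Lambda_{\rm D}\ge cTn^{-a}.$$

For classes $(1,1)$ and $(2,2)$, one market with time-invariant bids serves all profiles. For the other two classes, the bids vary with time and depend on $n$.

The simulations in [1] use forecast errors whose variance is proportional to the lead time. For the profile $\epsilon_k=\sigma\sqrt k$, $k<W$, with $0<\sigma\le1$,

$$n_\theta=\min\{W,\lceil\sigma^{-2/(2\theta+1)}\rceil\}.$$

Theorems 2 and 3 then give Table I.

**Table I.** Order of the minimax expected LOC per interval, for $T\ge Cn_{a/b}$. Each of the two losses has the same order.

| Generator bids | Smooth balancing bid | Convex balancing bid |
|---|---|---|
| Strongly convex | $W^{-2}+\sigma^{4/3}$ | $W^{-2}+\sigma^{4/5}$ |
| Convex | $W^{-1}+\sigma$ | $W^{-1}+\sigma^{2/3}$ |

## V. Illustrative Examples

Two examples show that the standard rolling-window policies do not attain these rates. Windows are truncated at $T$.

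### A. Example I: rolling-window LMP

This is a periodic variant of the missing-money example in [1]. A generator bids 30, has capacity 2 and initial output 1, and can ramp up by 1 and down by 2. The balancing bid has slope 25 for $z<2$ and slope 100 for $z>2$. Demand is 2 in odd intervals and $4-\sigma$ in even intervals, where $0<\sigma<1$. Future even demands are forecast as 4. Let $T$ be even and $W\ge2$.

In an odd interval, R-ED runs the generator at 1 to prepare for the peak, and the LMP is 25. In an even interval, the generator produces $2-\sigma$ with no binding limit, and the LMP is 30. The LOC is thus 5 per pair of intervals.

The optimal dispatch lowers each odd output to $1-\sigma$, which saves only $5\sigma$ per pair. The pricing loss of rolling-window LMP is therefore $2.5(1-\sigma)$ per interval for every $W\ge2$. That of BLMP is $O(W^{-1}+\sigma^{2/3})$.

### B. Example II: rolling-window dispatch

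This example adapts an observation of Müller and Grüne [17] about receding-horizon control of periodic systems. Let $h(z)=30z$, and let demand be constant and exactly known. A generator has capacity 2, ramping limits 1, and initial output 1. It bids $30-(-1)^tc_t$, where $c_t\in[5,6]$ is strictly increasing. Let $W$ be even.

Divide a full window into consecutive pairs $(s,s+1)$. Relative to using the balancing resource, a pair saves

$$(-1)^{s+1}\big[c_s(g_{s+1}-g_s)+(c_{s+1}-c_s)g_{s+1}\big].$$

The unique maximizer is $(1,2)$ for odd $s$ and $(1,0)$ for even $s$. Repeating either pair is feasible from output 1, so R-ED stays at 1 whenever its window is full.

Raising the output to 2 in each even interval $t\le T-W$ saves at least 5 each time. Hence R-ED has LOC at least $5\lfloor(T-W)/2\rfloor$ under *every* uniform price. Theorem 2 gives $O(T/W)$ for the blended policies.

## VI. Discussions

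Theorem 1 also measures how discriminative a zero-LOC price must be. Suppose individual prices $\pi_l$ make every $g_l$ a best response, as TLMP does for R-ED. By (3) below, every uniform $\pi$ satisfies

$$\mathrm{LOC}(G,\pi)\le\frac1{2\alpha}\sum_l\|\pi_l-\pi\|^2 .$$

For a real-time dispatch under the process of Theorem 1, it follows that $\mathbb E\min_\pi\sum_l\|\pi_l-\pi\|^2\ge cT/n_1^2$.

Delayed settlement can replace forecasting on the pricing side. A price announced $W-1$ intervals late, computed from realized demand alone, is a real-time price with exact forecasts and window $W$. Its minimax pricing loss is thus $\Theta(W^{-a})$ per interval.

We do not know whether the lower bounds for the two mixed classes hold with time-invariant bids. Sharp rates for a specified demand law, such as a Gaussian one, also remain open.

## VII. Conclusion

For single-bus convex markets with a balancing resource, we have determined the worst-case order of the LOC that uniform pricing must leave. It is a power of an effective window, and it appears separately in the dispatch and in the price. Blending consecutive look-ahead solutions attains this order, whereas rolling-window dispatch and rolling-window LMP can each miss it.

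## Appendix

### A. Preliminaries

*Best responses.* If the bids of resource $l$ are $\alpha$-strongly convex and $g$ is a best response to $\pi$, then

$$\Pi_l(\pi,g)-\Pi_l(\pi,x)\ge\tfrac\alpha2\|x-g\|^2\qquad(x\in X_l). \tag{3}$$

Since $\Lambda_{\rm D}(G)=\mathrm{LOC}(G,\pi^*)$, this gives $\Lambda_{\rm D}(G)\ge\frac\alpha2\|g_l-g_l^*\|^2$.

By the KKT conditions, a feasible trajectory $g$ is a best response exactly when there are ramping multipliers $\nu_t$ such that

$$\xi_t:=\pi_t-\nu_t+\nu_{t+1}\in\partial f_{lt}(g_t). \tag{4}$$

Here $f_{lt}=+\infty$ outside $[0,\bar g_l]$, and $\nu$ vanishes after the last interval. Also, $\nu_t>0$ requires $\dot g_t=\bar r_l$, and $\nu_t<0$ requires $\dot g_t=-\underline r_l$. At an LMP, $\xi_t$ is the TLMP of [1].

The next lemma is a quantitative form of a standard lattice argument [18].

**Lemma 1.** Consider $\alpha$-strongly convex bids, with no ramping constraint into the first interval. Let $g,g'$ be the best responses to $\pi,\pi'$. If $\pi'-\pi\le\delta$ entrywise, where $\delta\ge0$, then $g'-g\le\delta/\alpha$ entrywise.

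*Proof.* Let $e=(g'-g-\delta/\alpha)_+$. The trajectories $g+e=\max\{g,g'-\delta/\alpha\}$ and $g'-e=\min\{g',g+\delta/\alpha\}$ obey the ramping limits. They lie between $g$ and $g'$, so they are feasible.

Replace $g$ by $g+e$ and $g'$ by $g'-e$. By strong convexity, the sum of the two bid costs falls by at least $\sum_t\alpha(\delta/\alpha)e_t$. The sum of the revenues falls by at most $\delta\sum_te_t$. Hence $g+e$ is also a best response, and uniqueness gives $e=0$. ∎

*Episodes.* All lower bounds use the following two-point construction. The horizon contains disjoint episodes. In each, an independent fair coin selects one of two demand patterns that agree before some interval $t_1$. The coin is disclosed in interval $t_1-n$, and forecasts are conditional means given the disclosed coins.

Forecast errors then vanish at leads up to $n$. At longer leads they are at most half the largest difference between the patterns. The process is admissible if that half-difference is at most $\epsilon_n$.

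Call the intervals of an episode before $t_1-n$ *blind*. Real-time decisions in blind intervals are independent of that episode's coin. If $Y$ is independent of a fair choice $y$ between $y'$ and $y''$, then

$$\mathbb E\|Y-y\|^2\ge\tfrac14\|y'-y''\|^2. \tag{5}$$

### B. Proof of Theorem 1

Put $n=n_1$ and $N'=N+1$. Let $L$ be a Lipschitz constant of $f_i'$ and $f_j'$. We will fix a large integer $K$ and then set $\delta=\kappa/n$ for a small constant $\kappa$. Neither $K$ nor $\kappa$ depends on $n$.

By condition 1, there is $\eta>0$ such that every trajectory with values in $J=[s_j(p)-\eta,\ s_j(q)+\eta]$ satisfies the constraints of $j$ strictly.

Steps 1–3 concern one episode, with no ramping constraint into its first interval.

*Step 1: two price paths.* Choose $x$ with $s_i(p)<x<x+\rho_i<s_i(q)$. Choose $\mu>0$ with $p+3\mu\le f_i'(x)$ and $f_i'(x+\rho_i)\le q-3\mu$. Define a trajectory $g_i^0$ in five stages.

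1. It rests at $s_i(p)$ for $\tau$ intervals.
2. It moves linearly to $x$ in $2\tau$ intervals.
3. It follows a *chain* of $2Kn$ intervals, the first at $x$. Each later step rises by $\bar r_i$ if the preceding output is below $x+\underline r_i$, and falls by $\underline r_i$ otherwise.
4. It returns linearly to $s_i(p)$ in $2\tau$ intervals.
5. It rests for $\tau$ intervals.

The chain stays in $[x,x+\rho_i]$. All steps not internal to it use at most half of the smaller ramping limit. The episode has length $\ell=6\tau+2Kn$.

Set $\nu_t=\mu\,\mathrm{sign}(\dot g^0_{it})$ on steps internal to the chain, and $\nu_t=0$ elsewhere. Let $\pi^0_t=p$ when $g^0_{it}=s_i(p)$. Otherwise let $\pi^0_t=f_i'(g^0_{it})+\nu_t-\nu_{t+1}$. By (4), $g_i^0$ is the best response to $\pi^0$.

Obtain $\pi^1$ by adding $\delta$ to $\pi^0$ on the last $Kn$ intervals of the chain. For $\delta\le\mu$, both price paths lie in $[p,q]$. Let $G^0,G^1$ consist of the best responses to $\pi^0,\pi^1$, and let $d^0,d^1$ be their total outputs. By Proposition 1, these dispatches are optimal for these demands.

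*Step 2: the responses.* Apply Lemma 1 to $\pi^0$, $\pi^1$, and the constant prices $p$ and $q$. This gives

$$s_l(p)\le g^0_{lt}\le g^1_{lt}\le s_l(q),\qquad g^1_{lt}-g^0_{lt}\le\delta/\alpha .$$

Both responses begin at $s_l(p)$. Indeed, replacing a generator's response $g_t$ by $\min\{g_t,\ s_l(p)+(t-1)\bar r_l\}$ preserves feasibility. It changes only the first $\tau$ intervals, where the price is $p$, and it does not lower the profit. Uniqueness proves the claim. The reversed argument shows that both responses end at $s_l(p)$. For the balancing resource these facts are immediate.

Resource $j$ follows the price, so $\pi^k_t=f_j'(g^k_{jt})$ for $k=0,1$.

For generator $i$, choose $\gamma$ with

$$\sum_{t\in\text{chain}}\big[f_i'(g^0_{it}+\gamma)-f_i'(g^0_{it})\big]=Kn\delta .$$

For small $\kappa$ a solution exists, and $\delta/(2L)\le\gamma\le\delta/(2\alpha)$. Adding $\gamma$ to $g^0_i$ on the chain is feasible. The shifted trajectory satisfies (4) for $\pi^1$, with multipliers that still vanish outside the chain and change by at most $Kn\delta$ inside it. Their signs are preserved if $K\kappa<\mu$. The shifted trajectory is therefore $g_i^1$.

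Consequently, $u=d^1-d^0$ satisfies

$$0\le u_t\le N'\delta/\alpha\ \text{ everywhere},\qquad u_t\ge\delta/(2L)\ \text{ on the chain}. \tag{6}$$

*Step 3: a hybrid demand.* Let $E$ be the set of intervals preceding the second half of the chain. Let $B$ be the last $n$ intervals of $E$, and let $A=E\setminus B$. Define $d^2=d^0$ on $E$ and $d^2=d^1$ elsewhere, so that $d^1-d^2=u\mathbf 1_E$.

By (6), $\|u\|_E\le N'\kappa\sqrt{6\tau+2K}/\alpha$. This is as small as we wish, uniformly in $n$. Subtracting $u\mathbf 1_E$ from $g_j^1$ thus gives a feasible dispatch for $d^2$.

Let $(G^2,\pi^2)$ be the optimal dispatch and an LMP for $d^2$. By (3) and comparison with the dispatch just described,

$$\tfrac\alpha2\|G^2-G^1\|^2\le F(G^2)-F(G^1)-\langle\pi^1,d^2-d^1\rangle\le\tfrac L2\|u\|_E^2 . \tag{7}$$

For small $\kappa$, the trajectory $g_j^2$ takes values in $J$. Hence $\pi^2_t=f_j'(g^2_{jt})$, and $y=\pi^1-\pi^2$ satisfies $\|y\|\le L\sqrt{L/\alpha}\,\|u\|_E$.

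Apply (3) at both $\pi^1$ and $\pi^2$, and sum over resources:

$$\langle y,u\mathbf 1_E\rangle\ge\alpha\|G^1-G^2\|^2\ge\frac{\alpha}{N'}\|u\|_E^2 .$$

The left side is at most $\|y\|_A\|u\|_E+\|y\|\,\|u\|_B$. Dividing by $\|u\|_E$ and using (6),

$$\|y\|_A\ge\frac{\alpha}{N'}\|u\|_E-L\sqrt{L/\alpha}\,\|u\|_B\ge\delta\sqrt n\Big(\frac{\alpha\sqrt K}{2LN'}-\frac{N'L^{3/2}}{\alpha^{3/2}}\Big).$$

Fix $K$ so that the bracket is at least $L$. Since $\pi^1=\pi^0$ on $A$,

$$\|g_j^0-g_j^2\|_A^2\ge\delta^2n. \tag{8}$$

*Step 4: the full horizon.* Begin with $\tau$ intervals in which each resource descends as fast as it can to $s_l(p)$, and let the demand be the total output. These trajectories are best responses to the constant price $p$. Continue with as many episodes as fit, each using $d^0$ or $d^2$. In the remaining intervals let the demand be $S(p)$, with every resource at $s_l(p)$.

Each piece is optimal when the ramping constraints between pieces are dropped. By Step 2 and (7), the pieces join at outputs close to $s_l(p)$. For small $\kappa$ the dropped constraints hold, so the concatenation is $G^*$.

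All demands lie in $[S(p),S(q)]$. The two patterns agree on $E$, so $A$ is blind. Their half-difference is at most $N'\delta/(2\alpha)\le1/n\le\epsilon_n$ for small $\kappa$. The process is admissible.

Given a real-time price $\pi$, let $Y_t$ maximize $\pi_tg-f_j(g)$ over $g\in J$. The trajectory $Y$ is determined in real time and is feasible for $j$. Since $g^*_{jt}\in J$,

$$\Lambda_{\rm P}(\pi)=\mathrm{LOC}(G^*,\pi)\ge\Pi_j(\pi,Y)-\Pi_j(\pi,g_j^*)\ge\tfrac\alpha2\|Y-g_j^*\|^2 .$$

Likewise, $\Lambda_{\rm D}(G)\ge\frac\alpha2\|g_j-g_j^*\|^2$. By (5) and (8), each episode contributes at least $\alpha\kappa^2/(8n)$ to the expectation of either bound. For $T\ge Cn$ there are at least $cT/n$ episodes. ∎

### C. Proof of Theorem 2

Each plan satisfies (4) for every generator. It also satisfies $\pi_t^k\in\partial h(z_t^k)$, so $|\pi^k_t|\le P$.

For $k\ge1$ and any plan variable $x$, write $\Delta x=x^k-x^{k-1}$ on $H_k\cap H_{k-1}$. For $k=0$ set $\Delta x=0$. By construction, $\Delta g_{l,km}=0$. On $I_k$, write $\tilde x_t=(1-w_t)x_t^{k-1}+w_tx_t^k$. The demand used by plan $k$ is denoted by $\hat d^k$.

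*Step 1: bounded multipliers.* Suppose $\nu_t>0$ for some generator in some plan. Take the longest run $t,\dots,t'$ of positive multipliers. The output rises at full speed throughout, so the run has at most $\tau$ intervals. The outputs on the run are positive, so $\xi_s\ge-P$ there. Therefore

$$\nu_t=\nu_{t'+1}+\sum_{s=t}^{t'}(\pi_s-\xi_s)\le2P\tau=:M .$$

The symmetric argument gives $\nu_t\ge-M$.

*Step 2: disagreement between plans.* For $k\ge1$, define

$$e_t=\Delta\pi_t\Delta z_t+\sum_{l\ge1}\big(\Delta\xi_{lt}\Delta g_{lt}+\Delta\nu_{lt}\Delta\dot g_{lt}\big),\qquad E_s=\sum_{t=km+1}^se_t .$$

Each product is nonnegative, by monotonicity of subdifferentials and normal cones. If $a=2$, then $e_t\ge\alpha\sum_{l\ge1}(\Delta g_{lt})^2$. If $b=2$, then $e_t\ge(\Delta\pi_t)^2/L$.

Power balance, (4), and summation by parts give

$$E_s=\sum_{t=km+1}^s\Delta\pi_t\Delta\hat d_t+\sum_{l\ge1}\Delta\nu_{l,s+1}\Delta g_{ls}. \tag{9}$$

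Let $R_k=2P\sum_t|\Delta\hat d_t|$ if $b=1$, and $R_k=L\sum_t(\Delta\hat d_t)^2$ if $b=2$. Both sums run over $H_k\cap H_{k-1}$. For $b=2$, use $\Delta\pi_t\Delta\hat d_t\le e_t/2+L(\Delta\hat d_t)^2/2$. In either case,

$$E_s\le R_k+4M\sum_{l\ge1}|\Delta g_{ls}|. \tag{10}$$

We claim that

$$\sum_{t\in I_k}e_t\le R_k+Cm^{1-a}. \tag{11}$$

If $(k+2)m\ge T$, both plans end at $T$. The last sum in (9) then vanishes at $s=T$, and $E_T\le R_k$. Otherwise, for $a=1$ the claim follows from (10) and the capacity limits.

For $a=2$ we use a discrete energy-decay argument of Saint-Venant type. Put $V_s=E_s-R_k$, and assume $V_{(k+1)m}>0$, since otherwise (11) holds. For $s\in I_{k+1}$, (10) gives $V_s^2\le C_0e_s$ with $C_0=16M^2N/\alpha$. Hence

$$\frac1{V_{s-1}}-\frac1{V_s}=\frac{e_s}{V_{s-1}V_s}\ge\frac1{C_0}.$$

Summing these $m$ inequalities gives $V_{(k+1)m}\le C_0/m$, which proves (11). On $I_0$ we set $e_t=0$.

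*Step 3: enforcing the ramping limits.* For $t\in I_k$,

$$\tilde g_{lt}-\tilde g_{l,t-1}=(1-w_t)\dot g^{k-1}_{lt}+w_t\dot g^k_{lt}+\Delta g_{l,t-1}/m . \tag{12}$$

Thus $\tilde g_l$ violates its ramping limits by at most $v_{lt}=|\Delta g_{l,t-1}|/m$. For $k\ge1$,

$$\sum_{t\in I_k}\sum_{l\ge1}v_{lt}\le C(R_k+m^{1-a}). \tag{13}$$

For $a=1$ this follows from the capacity limits. For $a=2$ it follows from $|x|/m\le(x^2+m^{-2})/2$ and (11). On $I_0$ we have $v_{lt}=0$.

The output $g^{\rm B}_{lt}$ lies between $g^{\rm B}_{l,t-1}$ and $\tilde g_{lt}$, so it is within capacity, and $G^{\rm B}$ is feasible. Whenever $g^{\rm B}_{lt}<\tilde g_{lt}$, the generator rises at full speed. Such a run lasts at most $\tau$ intervals, and the shortfall grows by at most $v_{lt}$ at each step. The opposite case is symmetric. Therefore

$$\sum_t|g^{\rm B}_{lt}-\tilde g_{lt}|\le\tau\sum_tv_{lt}. \tag{14}$$

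*Step 4: LOC of the blend.* Let $\phi$ be $\alpha'$-strongly convex, where $\alpha'\ge0$. Suppose $y^{k-1}\in\partial\phi(x^{k-1})$ and $y^k\in\partial\phi(x^k)$. Average the two subgradient inequalities with weights $1-w$ and $w$. The weighted mean of the products $xy$ equals $\tilde x\tilde y+w(1-w)\Delta x\Delta y$, so for all $x$,

$$\tilde y(x-\tilde x)-\phi(x)+\phi(\tilde x)\le\tfrac14\Delta x\Delta y-\tfrac{\alpha'}2(x-\tilde x)^2 . \tag{15}$$

Fix a generator and drop its index. Set $\tilde\nu_{T+1}=0$. Then

$$\pi^{\rm B}_t=\tilde\xi_t+\zeta_t+\tilde\nu_t-\tilde\nu_{t+1},\qquad|\zeta_t|\le2M/m .$$

Indeed, $\zeta_t=\Delta\nu_{t+1}/m$ inside a block. At the end of block $k$ it equals $(\nu^{k+1}_{t+1}-\nu^k_{t+1})/m$, and $\zeta_T=0$.

For a feasible trajectory $x$, summation by parts gives

$$\Pi(\pi^{\rm B},x)-\Pi(\pi^{\rm B},\tilde g)=\sum_t\big[(\tilde\xi_t+\zeta_t)(x_t-\tilde g_t)-f_t(x_t)+f_t(\tilde g_t)\big]+\sum_t\tilde\nu_t\big[\dot x_t-(\tilde g_t-\tilde g_{t-1})\big].$$

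By (15), each term of the first sum is at most $\frac14\Delta\xi_t\Delta g_t$ plus a remainder. The remainder is $|\zeta_t|\bar g$ if $a=1$ and $\zeta_t^2/(2\alpha)$ if $a=2$. In both cases it is at most $Cm^{-a}$.

For the second sum, use (12) and apply (15) to the indicator function of $[-\underline r,\bar r]$. Each term is at most $\frac14\Delta\nu_t\Delta\dot g_t+Mv_t$. Replacing $\tilde g$ by $g^{\rm B}$ changes the profit by at most $2P\sum_t|g_t^{\rm B}-\tilde g_t|$.

For the balancing resource, define

$$\psi_t(z)=\sup_x\{\pi_t^{\rm B}x-h(x)\}-\pi_t^{\rm B}z+h(z).$$

By (15), $\psi_t(\tilde z_t)\le\frac14\Delta\pi_t\Delta z_t$. Let $\omega_t$ be the blended forecast minus $d_t$. The actual balancing output is

$$z_t^{\rm B}=\tilde z_t-\omega_t-\sum_{l\ge1}(g_{lt}^{\rm B}-\tilde g_{lt}).$$

The points $\tilde z_t$, $\tilde z_t-\omega_t$, and $z_t^{\rm B}$ lie in $Z$, where $\psi_t$ is $2P$-Lipschitz. If $b=2$, then $\psi_t$ is also nonnegative and $L$-smooth. Hence $(\psi_t')^2\le2L\psi_t$, which gives $\psi_t(\tilde z_t-\omega_t)\le2\psi_t(\tilde z_t)+L\omega_t^2$. For either value of $b$,

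$$\psi_t(z_t^{\rm B})\le\tfrac12\Delta\pi_t\Delta z_t+C|\omega_t|^b+2P\sum_{l\ge1}|g^{\rm B}_{lt}-\tilde g_{lt}| .$$

*Step 5: summation.* Add the bounds of Step 4 and use (14):

$$\mathrm{LOC}(G^{\rm B},\pi^{\rm B})\le C\sum_t\Big(e_t+m^{-a}+|\omega_t|^b+\sum_{l\ge1}v_{lt}\Big).$$

There are fewer than $T/m$ blocks with $k\ge1$. Both $\sum_kR_k$ and $\sum_t|\omega_t|^b$ are at most a constant times the error sum in (2). So (11) and (13) prove (2). The claim for other dispatches follows from (1).

Finally, let $m=\lfloor n/3\rfloor$, so that $m\ge n/5$. Every lead used is at most $n-1$, and $\epsilon_{n-1}^b<(n-1)^{-a}$ by Definition 1. Each interval belongs to at most three windows. Since $b\le2$, the expected error sum is at most $3T(n-1)^{-a}$. ∎

### D. Proof of Theorem 3

*Class $(2,2)$.* Apply Theorem 1 with $N=1$, $f_1(g)=g^2/2$, and $h(z)=z^2/2$. Take capacity 2, ramping limits 1, initial output 1, $(p,q)=(0,2)$, and demand range $[0,4]$.

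*Class $(1,1)$.* Two generators bid 30 per unit, and $h(z)=30z+|z|$. Generator 1 has capacity 5, up-limit 1, and down-limit 5. Generator 2 has capacity 8, up-limit 8, and down-limit 1. The initial outputs are $(1,5)$, and the demand range is $[6,11]$. Up to a term that depends only on demand, the cost is $\sum_t|z_t|$.

An episode has five opening intervals followed by $K=2n+2$ groups. Group $v$ occupies intervals $4v+2,\dots,4v+5$, so the episode has length $\ell=8n+13$. The baseline is as follows.

| Part | $g_1^\circ$ | $g_2^\circ$ | Demand |
|---|---|---|---|
| Opening | 2, 3, 4, 5, 2 | 4, 3, 2, 5, 4 | 6, 6, 6, 10, 6 |
| Groups $1,\dots,2n$ | 3, 4, 1, 2 | 7, 6, 5, 4 | 10, 10, 6, 6 |
| Group $K-1$ | 3, 4, 0, 1 | 8, 7, 6, 5 | 11, 11, 6, 6 |
| Group $K$ | 2, 3, 0, 1 | 8, 7, 6, 5 | 10, 10, 6, 6 |

After the last episode, the baseline stays at $(1,5)$ and the demand at 6.

Let $0<\Gamma\le1$, and let $\beta=\pm1$ be the episode's coin. Add $\beta\Gamma/n$ to both high demands in groups $n+1,\dots,2n$. The opening intervals are blind.

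We first bound the imbalance of any feasible dispatch. Put $y=g_1+g_2=d-z$. For $s<s'$, the ramping limits give

$$g_{1s'}-g_{1s}\le s'-s,\qquad g_{1s'}-g_{1s}\le(s'-s)-(y_s-y_{s'}).$$

Consider nonoverlapping pairs $(s,s')$ running from interval 4 to an interval $t$. Use the second inequality on the pairs and the first on the gaps. Since $0\le g_1\le5$,

$$\sum_{\text{pairs}}(y_s-y_{s'})\le(t-4)+5 .$$

Apply this to two families of pairs:

- $(4,5)$ and $(4v+3,4v+4)$ for $v\le K-1$;
- $(4,5)$, then $(4v+2,4v+5)$ for $v\le K-1$, and $(4K+3,4K+4)$.

In each family, the sum of the demand drops $d_s-d_{s'}$ exceeds the right side by $\beta\Gamma$. For $\beta=1$, the sum of $|z|$ over the endpoints of each family is therefore at least $\Gamma$.

The two families share only the endpoints 4 and 5. Write $U=|z_4|+|z_5|$. For $\beta=1$ the episode costs at least $\max\{\Gamma,\ 2\Gamma-U\}$, and for $\beta=-1$ it costs at least $U$. Under a real-time dispatch $U$ is independent of $\beta$, so the expected cost is at least $\Gamma$.

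We now construct a hindsight dispatch $G^{\rm H}$. Let $\Gamma_t$ start at $\Gamma$ and fall by $\Gamma/n$ in the third interval of each perturbed group.

- For $\beta=1$, set $z_4=\Gamma$, and set $g_{1t}=g^\circ_{1t}+\Gamma_t$ for $t\ge5$.
- For $\beta=-1$, set $g_{1t}=g^\circ_{1t}-\Gamma_t$ for $t\ge4$.

Elsewhere $g_1=g_1^\circ$ and $z=0$. Generator 2 serves the rest.

From interval 4 onward, every unit rise of $g_1^\circ$ and every unit fall of $g_2^\circ$ is preserved. The table then shows that all limits hold, and the episode ends at $(1,5)$. The cost is $\Gamma$ for $\beta=1$ and $0$ for $\beta=-1$. Thus $G^{\rm H}$ is optimal, and the expected dispatch loss is at least $\Gamma/2$ per episode.

For the pricing loss, put $\lambda=\pi_4-30$, which is independent of $\beta$. If $\beta=1$, the balancing resource gains $\Gamma(1-\lambda)$ by reducing $z_4$ to zero. If $\beta=-1$, generator 1 can raise its output in interval 4 alone by $\Gamma$, gaining $\Gamma\lambda$. Deviations in different episodes are compatible. The expected LOC of $G^{\rm H}$ per episode is therefore at least

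$$\tfrac\Gamma2\,\mathbb E\big[(1-\lambda)_++\lambda_+\big]\ge\tfrac\Gamma2 .$$

Take $\Gamma=1$. The forecast errors are at most $1/n\le\epsilon_n$, and both losses are at least $cT/n$.

*Class $(2,1)$.* In the preceding market, add $\frac12(g-g^\circ_{lt})^2$ to each generator bid. No dispatch becomes cheaper. Both outputs in $G^{\rm H}$ are within $\Gamma$ of the baseline, so its cost rises by at most $\ell\Gamma^2$ per episode. The deviation of generator 1 used above returns it to the baseline, so its gain does not decrease.

By (1), $\Lambda_{\rm P}(\pi)=\mathrm{LOC}(G^{\rm H},\pi)-\Lambda_{\rm D}(G^{\rm H})$. Both expected losses are therefore at least $\Gamma/2-\ell\Gamma^2$ per episode.

Take $\Gamma=1/(4\ell)$. The forecast errors are at most $\Gamma/n\le n^{-2}\le\epsilon_n$, and both losses are at least $cT/n^2$.

*Class $(1,2)$.* Let $h(z)=30z+z^2/2$. Two generators have capacity 3, ramping limits 1, and initial outputs 1. The demand range is $[1,5]$.

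Put $k=\lceil\sqrt n\rceil$ and $\delta=1/(2k)$. An episode consists of $3k$ segments, each of $k$ intervals. Partition the episode into *runs* of segments: $\{1\},\{2,3\},\{4,5\},\dots$ for generator 1, and $\{1,2\},\{3,4\},\dots$ for generator 2. Taken together, the runs are $\{1\}$, the pairs $\{v,v+1\}$ for $1\le v<3k$, and $\{3k\}$.

The baseline $g_l^\circ$ alternates between 1 and 2 inside each run. It is unchanged on steps between runs, on the step into each episode, and after the last episode.

Put $\nu_{lt}=\dot g^\circ_{lt}$ and $\nu_{l,T+1}=0$. Let the bids be

$$f_{lt}(g)=(30-\nu_{lt}+\nu_{l,t+1})\,g .$$

In the first interval of each single-segment run, add $|g-g^\circ_{lt}|$ to the bid. The demand is $g_1^\circ+g_2^\circ$, plus $(-1)^v\beta\delta$ on each segment $v>2k$.

We claim that $z_t^*=\pi_t^*-30=(-1)^v\beta\delta/3$ on segment $v$. To see this, shift the baseline on run $\{v,v+1\}$ by

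$$x_v=(-1)^v\beta\delta\big((v-2k)_+-v/3\big).$$

Leave the two single-segment runs unshifted, in agreement with $x_0=x_{3k}=0$. On segment $v$, the total shift $x_{v-1}+x_v$ equals the demand perturbation minus $z_t^*$. Since $|x_v|\le1/3$, the dispatch is feasible.

Within any run, the tail sums of $\pi_t^*-30$ have magnitude at most $k\delta/3=1/6$. Adding them to the multipliers $\nu_{lt}=\pm1$ preserves their signs. The total over a two-segment run is zero. The total over a single-segment run is absorbed by the subgradient of the added absolute value. Hence (4) holds. Also $\pi^*_t=h'(z_t^*)$, which proves the claim.

The quadratic balancing bid now gives

$$\Lambda_{\rm D}\ge\tfrac12\|z-z^*\|^2,\qquad\Lambda_{\rm P}\ge\tfrac12\sum_t(\pi_t-30-z_t^*)^2 .$$

The first $k^2$ intervals of each episode are blind. By (5), each expected loss is at least $k^2\delta^2/18=1/72$ per episode. The episode length is $3k^2\le12n$, and the forecast errors are at most $\delta\le n^{-1/2}\le\epsilon_n$. Both losses are therefore at least $cT/n$. ∎
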